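\documentclass[draftcls,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Proportional Fair Scheduling with Channel Probing: An Elementary Proof of Convergence and Optimality for Homogeneous Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A scheduler that must probe a channel before using it pays for every measurement with transmission time. Zhou, Fan and Guo proposed a joint probing and scheduling scheme for this setting. Their main result is that its throughput converges almost surely to the proportional fair optimum. We give a short proof in their model: the rates have known statistics, are independent across users and slots, and are identically distributed once divided by their means. The proof compares two means of the users' normalized cumulative service. Under every scheme, the arithmetic mean grows at rate at most a constant $\kappa$. Under their scheme, the geometric mean grows at rate at least $\kappa$. The inequality between the two means then gives convergence, the value of the limit and its optimality together. Neither stochastic approximation nor the theory of gradient scheduling is used, and the probing order need not be shown optimal. The rates may have atoms and infinite variance.
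\end{abstract}

\section{Introduction}

Proportional fair (PF) scheduling shares a fading channel by serving the user whose current rate is largest relative to its past throughput. When all rates are observed for free, this rule is known to maximize the sum of the logarithms of the long-term throughputs under broad conditions \cite{kushner,stolyar}. When each observation takes a fraction of the slot, as in \cite{chaporkar}, the scheduler must also decide whom to probe and when to stop.

Zhou, Fan and Guo \cite{zfg} designed a PF scheme for the second setting, with independent rates that have a common distribution up to scale. Their main result \cite[Theorems 2 and 3]{zfg} says that the throughput vector converges almost surely, that the limit is proportional to the vector of mean rates, and that it maximizes the PF utility over all probing schemes. Their proof invokes the monotone stopping theorem \cite{ferguson}, the ordinary differential equation (ODE) method of stochastic approximation \cite{borkar}, and Stolyar's theorem on gradient scheduling \cite{stolyar}. A separate argument identifies the limit. This route needs a Lipschitz drift, whereas the drift can be discontinuous at the limit itself (see the Appendix). It also needs the probing order to be optimal in each slot, which \cite{zfg} asserts without proof. The aim of this paper is a direct proof that does without these theorems and these two requirements.

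We know of no other proof for the probing model, but there are direct analyses of the problem with free observations. Neely \cite{neely} gives a short Frank--Wolfe argument for bounded rates and smooth utilities, a class that excludes the logarithm. The greedy rule for the logarithmic utility is analyzed in \cite{pace,ykk}. The analysis in \cite{ykk} assumes bounded values and includes a separate step that keeps the throughputs away from zero. These works give convergence rates and allow users with different distributions, which we do not. Huang et al.\ \cite{huang} combine the increments of the logarithmic utility with the arithmetic--geometric mean (AM--GM) inequality to obtain a logarithmic competitive ratio for worst-case inputs. We use the same two ingredients, and the symmetry of the model makes the resulting bounds tight. Steering an average by one linear inequality per step is Blackwell's idea \cite{blackwell}, developed for general potentials in \cite{hart}.

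The paper is organized as follows.
\begin{itemize}
\item Section II states the model.
\item Section III-A recalls the algorithm and proves two bounds for a single slot. The first is the classical argument for monotone stopping problems. The second comes from exchanging two adjacent rates, and it replaces the optimality of the probing order.
\item Section III-B proves convergence and optimality by comparing the two means. The only limit theorems used are the strong laws of large numbers for i.i.d.\ variables and for bounded martingale differences.
\item Section III-C recovers the formula of \cite{zfg} for the scheduling gain. The Appendix checks that the limit is also that of the ODE, as stated in \cite{zfg}.
\end{itemize}

\section{The Network Model}

A controller serves $K$ saturated users in slots of unit length. The rates obey the homogeneous rate assumption of \cite{zfg}.

\emph{(A1)} The rate of user $k$ in slot $n$ is $R_k(n)=r_kX_k(n)$. The $r_k$ are positive constants, and the $X_k(n)$ are i.i.d.\ copies of a random variable $X\ge0$ with $\E X=1$.

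The controller knows the $r_k$ and the law of $X$. (A user with $r_k=0$ would make the utility below identically $-\infty$.)

One probe reveals one user's current rate and takes a fraction $\beta\in(0,1)$ of the slot. Put $m=\min(K,\lfloor1/\beta\rfloor)$. In slot $n$, a \emph{scheme} probes $J(n)\le m$ distinct users one after another and then serves at most one of them. Each choice may be randomized and may depend on all earlier observations. User $k$ receives $B_k(n)=(1-J(n)\beta)R_k(n)$ if it is served, and $B_k(n)=0$ otherwise. The throughputs and the PF utility are given by
\[
T_k(n)=\frac{n-1}{n}T_k(n-1)+\frac1nB_k(n),\qquad u(\bm T)=\sum_{k=1}^K\ln T_k .
\]
An \emph{initial condition} is a slot $n_0\ge0$ and a vector $\bm T(n_0)\ge\bm 0$. The \emph{rate region} $\mathcal V$ is the closed convex hull of the long-term throughput vectors of all schemes. These may be understood as almost sure limits of $\bm T(n)$ or as limit points of $\E\bm T(n)$; the proof covers both meanings.

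We measure each user's service in units of its mean rate:
\[
Y_k(n)=\frac{B_k(n)}{r_k},\qquad S_k(n)=\frac{nT_k(n)}{r_k},\qquad\text{so that}\quad S_k(n)=S_k(n-1)+Y_k(n).
\]
Let $\mathcal F_n$ be the $\sigma$-field generated by all rates and random choices up to the end of slot $n$. We write $x^+=\max(x,0)$ and $x\wedge c=\min(x,c)$.

\section{Analysis of Joint Probing and Scheduling}

\subsection{The Algorithm}

Consider one slot and drop the index $n$. Given nonnegative weights, label the users so that $a_1\ge\dots\ge a_K$, and put
\[
w_0=0,\qquad w_j=\max_{i\le j}a_iX_i,\qquad y_j=(1-j\beta)w_j .
\]
Thus $y_j$ is the reward for stopping after $j$ probes. For $0\le j<m$, the expected gain from one more probe is
\begin{equation}\label{eq:d}
d_j=\E[y_{j+1}-y_j\mid X_1,\dots,X_j]
=(1-(j+1)\beta)\,\E[(a_{j+1}X_{j+1}-w_j)^+\mid w_j]-\beta w_j .
\end{equation}
The \emph{look-ahead rule} probes users $1,2,\dots$ in turn. It stops at the first $j$ with $d_j\le0$, or at $m$ if there is none. Calling this time $J^*$, it serves a probed user that attains $w_{J^*}$, so that $\sum_ka_kY_k=y_{J^*}$. Ties may be broken in any way that does not use unobserved rates. Multiplying all weights by a positive constant does not change the rule.

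\medskip
\noindent\textbf{Algorithm 1} (JPS-PF \cite{zfg}). \emph{In slot $n$, apply the look-ahead rule with weights $a_k(n)$ that are proportional to $r_k/T_k(n-1)$ and sum to one.}
\medskip

If some throughputs are zero, these ratios are infinite, and we share the whole weight among those users. This case occurs after the first slot when $n_0=0$.\footnote{The pseudocode in \cite{zfg} does not address this case. Its last line also names the most recently probed user as the destination. We serve the best probed user, as the reward (6) and Criteria 1 of that paper prescribe.}

Define $\kappa$ by
\begin{equation}\label{eq:kappa}
K\kappa=\E\,y_{J^*}\qquad\text{for the unit weights }a_1=\dots=a_K=1 .
\end{equation}
The first lemma is the standard argument for monotone stopping problems \cite[Chapter 5]{ferguson}. The monotonicity in this model is \cite[Theorem 1]{zfg}. We prove both here.

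\begin{lemma}\label{lem:upper}
Assume (A1). For the probing order $1,2,\dots$, the time $J^*$ maximizes $\E y_J$ over all stopping times $J\le m$. Moreover, every scheme, whatever its order, satisfies $\E\sum_kY_k\le K\kappa$.
\end{lemma}

\begin{IEEEproof}
As $j$ increases, $w_j$ does not decrease, while $a_{j+1}$ and $1-(j+1)\beta$ are nonnegative and do not increase. By \eqref{eq:d}, $d_0\ge d_1\ge\dots\ge d_{m-1}$, and therefore $\{J^*>j\}=\{d_j>0\}$. For any stopping time $J$, the event $\{J>j\}$ is decided before probe $j+1$. Hence
\begin{equation}\label{eq:tel}
\E y_J=\E\sum_{j=0}^{m-1}\mathbf 1\{J>j\}\,d_j\le\E\sum_{j=0}^{m-1}d_j^+=\E y_{J^*}.
\end{equation}

Now take unit weights and any scheme. List the $X_k$ in the order in which the scheme reveals them, followed by the unprobed ones in order of index. Each entry has the law of $X$ and is independent of everything known before it is revealed. So \eqref{eq:tel} holds for this list, with right side $K\kappa$. Finally, $\sum_kY_k\le y_J$.
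\end{IEEEproof}

Taking $J=1$ shows that $K\kappa\ge1-\beta>0$. The second lemma says that, for any weights, the look-ahead rule does at least as well as giving $\kappa$ to every user.

\begin{lemma}\label{lem:lower}
Assume (A1). For any nonnegative weights, the look-ahead rule satisfies $\E\sum_ka_kY_k\ge\kappa\sum_ka_k$.
\end{lemma}

\begin{IEEEproof}
We compare it with a rule that keeps the order $1,2,\dots$ but otherwise ignores the weights. This rule stops when the unit-weight rule does, and serves the first probed user with the largest $X_k$. Let $z_k$ be the expected normalized service that it gives to user $k$. Then $\sum_kz_k=K\kappa$ by \eqref{eq:kappa}.

We claim that $z_i\ge z_{i+1}$. Suppose that on the realization $\bm x$ of $(X_1,\dots,X_K)$ the rule makes $J$ probes and serves user $i+1$. Exchange $x_i$ and $x_{i+1}$. The rule still makes at least $i$ probes, because the first $i-1$ entries are unchanged. It makes at most $J$ probes, because the maximum of the first $J$ entries is unchanged. That maximum now occurs first in position $i$. So user $i$ is served, at the same normalized rate and for at least as long. The exchange preserves the law of $(X_1,\dots,X_K)$, which proves the claim.

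The weighted service under the comparison rule is at most $y_J$. Lemma \ref{lem:upper} therefore gives
\[
\E y_{J^*}\ge\sum_ka_kz_k\ge\frac1K\sum_ka_k\sum_kz_k=\kappa\sum_ka_k .
\]
The second step is Chebyshev's sum inequality, that is, $\sum_{k,l}(a_k-a_l)(z_k-z_l)\ge0$.
\end{IEEEproof}

The rates in slot $n$ are independent of $\mathcal F_{n-1}$, so both lemmas hold in slot $n$ conditionally on $\mathcal F_{n-1}$.

\subsection{On the Convergence and Optimality of Algorithm 1}

For $\bm x\ge\bm 0$, let $A(\bm x)=\frac1K\sum_kx_k$ and $G(\bm x)=(\prod_kx_k)^{1/K}$. The AM--GM inequality states that $G(\bm x)\le A(\bm x)$, with equality only if all $x_k$ are equal. Besides the strong law for integrable i.i.d.\ variables, we use its martingale form \cite[Chapter 2]{hall}: if the variables $\xi(n)$ are $\mathcal F_n$-measurable and bounded by a common constant, then
\begin{equation}\label{eq:slln}
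\frac1n\sum_{t\le n}\bigl(\xi(t)-\E[\xi(t)\mid\mathcal F_{t-1}]\bigr)\to0\quad\text{almost surely.}
\end{equation}
All sums over slots start at $n_0+1$.

\begin{theorem}\label{th:conv}
Assume (A1). For any initial condition, the throughput $\bm T(n)$ under Algorithm 1 converges almost surely to $\bm T^*=\kappa\,(r_1,\dots,r_K)$.
\end{theorem}

\begin{IEEEproof}
Let $M(n)=\max_kX_k(n)$, and let $\varepsilon_c=\E(M(n)-c)^+$ for $c=1,2,\dots$. Since $\E M(n)\le K$, we have $\varepsilon_c\to0$. The limits below hold almost surely, for all $c$ at once.

\emph{The arithmetic mean.} This step applies to every scheme. The total service $W(n)=\sum_kY_k(n)$ is at most $M(n)$, so
\[
W(n)\le (W(n)\wedge c)+(M(n)-c)^+ .
\]
By Lemma \ref{lem:upper} and \eqref{eq:slln}, the time average of the first term has upper limit at most $K\kappa$. The time average of the second tends to $\varepsilon_c$. Letting $c\to\infty$ gives
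\begin{equation}\label{eq:A}
\limsup_{n\to\infty}A(\bm S(n)/n)\le\kappa .
\end{equation}

\emph{The geometric mean.} Fix $c$ with $\varepsilon_c<\kappa$, and put $U(n)=c\wedge\sum_ka_k(n)Y_k(n)$. The truncation removes at most $(M(n)-c)^+$. By Lemma \ref{lem:lower} and \eqref{eq:slln},
\begin{equation}\label{eq:U}
\liminf_{n\to\infty}\frac1n\sum_{t\le n}U(t)\ge\kappa-\varepsilon_c>0 .
\end{equation}
If $n\ge2$ and $\bm S(n-1)$ has zero entries, then $U(n)>0$ means that one of them becomes positive. So \eqref{eq:U} implies that all entries are eventually positive.

From then on, $a_k(n)$ is proportional to $1/S_k(n-1)$. Write $G_n=G(\bm S(n))$. Only one user is served in a slot, so
\[
\Bigl(\frac{G_n}{G_{n-1}}\Bigr)^K
=1+\sum_k\frac{Y_k(n)}{S_k(n-1)}
\ge1+U(n)\sum_k\frac1{S_k(n-1)}
\ge1+\frac{KU(n)}{G_{n-1}},
\]
where the last step is AM--GM for the reciprocals. Using $x-1\ge\ln x$, and then $\ln(1+x)\ge x/(1+x)$ and $U(n)\le c$, we obtain
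\begin{equation}\label{eq:step}
G_n-G_{n-1}\ge\frac{G_{n-1}}K\ln\Bigl(1+\frac{KU(n)}{G_{n-1}}\Bigr)\ge\frac{U(n)}{1+Kc/G_{n-1}} .
\end{equation}
The last denominator is bounded because $G_n$ is nondecreasing. Hence $G_n\to\infty$ by \eqref{eq:U}, and the denominator in fact tends to $1$. Summing \eqref{eq:step} now gives $\liminf_nG_n/n\ge\kappa-\varepsilon_c$. Letting $c\to\infty$,
\begin{equation}\label{eq:G}
\liminf_{n\to\infty}G(\bm S(n)/n)\ge\kappa .
\end{equation}

\emph{Comparison.} By \eqref{eq:A}, the sequence $\bm S(n)/n$ is bounded. By \eqref{eq:A} and \eqref{eq:G}, each of its limit points $\bm x$ satisfies
\[
\kappa\le G(\bm x)\le A(\bm x)\le\kappa .
\]
Equality in AM--GM forces $\bm x=(\kappa,\dots,\kappa)$. Thus $T_k(n)=r_kS_k(n)/n\to\kappa r_k$.
\end{IEEEproof}

Optimality follows from the bounds already proved.

\begin{theorem}\label{th:opt}
Assume (A1). Then $\bm T^*$ is the unique maximizer of $u$ over the rate region $\mathcal V$. Moreover, every scheme satisfies $\limsup_nu(\bm T(n))\le u(\bm T^*)$ almost surely.
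\end{theorem}

\begin{IEEEproof}
For $\bm T\ge\bm 0$, put $x_k=T_k/r_k$. Then
\begin{equation}\label{eq:u}
u(\bm T)-u(\bm T^*)=K\ln\frac{G(\bm x)}\kappa\le K\ln\frac{A(\bm x)}\kappa .
\end{equation}
Since \eqref{eq:A} holds for every scheme, the second assertion follows.

Every point of $\mathcal V$ has $A(\bm x)\le\kappa$. This follows from \eqref{eq:A} for almost sure limits and from Lemma \ref{lem:upper} for limits of expectations, and it passes to the closed convex hull. So \eqref{eq:u} gives $u(\bm T)\le u(\bm T^*)$ on $\mathcal V$. Equality requires $G(\bm x)=A(\bm x)=\kappa$, that is, $\bm T=\bm T^*$. Finally, $\bm T^*\in\mathcal V$ in either meaning: the unit-weight rule, with a fresh uniformly random labeling of the users in each slot, produces i.i.d.\ vectors $\bm B(n)$ with mean $\bm T^*$.
\end{IEEEproof}

\subsection{The Scheduling Gain}

The scheduling gain is $T_k^*/(r_k/K)=K\kappa$, so the formula of \cite[Theorem 4]{zfg} can be read off from \eqref{eq:kappa}. As in \cite{zfg}, for $0\le j<m$ let $v_j$ solve
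\[
v=g_j(v),\qquad g_j(v)=(\beta^{-1}-j-1)\,\E(X-v)^+ ,
\]
and put $v_m=0$. The solution exists and is unique, since $g_j$ is continuous, nonnegative and nonincreasing. Let $F(v)=\Pr\{X<v\}$, which is the usual distribution function when $X$ has no atoms.

\begin{theorem}\label{th:gain}
Assume (A1), and let $w_j=\max_{i\le j}X_i$ with $w_0=0$. The scheduling gain of Algorithm 1 is
\[
K\kappa=\sum_{j=1}^m\bigl[F(v_{j-1})^{j-1}-F(v_j)^j\bigr](1-j\beta)\,\E[w_j\mid w_{j-1}<v_{j-1},\ w_j\ge v_j],
\]
where $0^0=1$ and terms whose first factor vanishes are omitted.
\end{theorem}

\begin{IEEEproof}
For unit weights, \eqref{eq:d} reads $d_j=\beta(g_j(w_j)-w_j)$. By the proof of Lemma \ref{lem:upper}, $\{J^*>j\}=\{w_j<v_j\}$, and this event has probability $F(v_j)^j$. Hence the $j$th conditioning event is $\{J^*=j\}$, and the first factor is its probability. Now split the expectation in \eqref{eq:kappa} according to the value of $J^*$.
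\end{IEEEproof}

\section{Conclusion}

Under the homogeneous rate assumption, the convergence and optimality of the scheme of \cite{zfg} come from two facts about a single slot. No scheme delivers more than $K\kappa$ units of normalized service in expectation, and the look-ahead rule earns at least $\kappa$ in expectation for any weights that sum to one. The first fact bounds the arithmetic mean from above, and the second bounds the geometric mean from below. That the two bounds meet depends on the users having a common normalized rate distribution. We have not treated the learning scheme of \cite[Section IV]{zfg}, for which that paper states no theorem.

\appendices
\section{The Limit of the Differential Equation}

In \cite[Theorem 2]{zfg}, $\bm T^*$ is described as the limit point of
\[
\dot{\bm T}=\bm h(\bm T),\qquad \bm h(\bm T)=-\bm T+\E[\bm B(n)\mid\bm T(n-1)=\bm T].
\]
We verify this description, which was not needed above. For $\bm h$ to be defined, let ties be broken by a fixed, possibly randomized, rule.

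The function $\bm h$ need not be continuous. If $K=2$ and $\beta>1/2$, only the user with the smaller $T_k/r_k$ is probed. Then $\bm h$ jumps across the line $T_1/r_1=T_2/r_2$, which contains $\bm T^*$. We therefore call a locally absolutely continuous path in the positive orthant a \emph{solution} if, for almost every $t$, the vector $\dot{\bm T}(t)$ lies in the closed convex hull of $\bm h(N)$ for every neighborhood $N$ of $\bm T(t)$. This includes all classical and all Filippov solutions. Since $\bm h$ is locally bounded, a local solution exists from every positive vector \cite[Section 7]{filippov}.

\begin{lemma}
Assume (A1). Every solution that starts at a positive vector extends to all $t\ge0$ and converges to $\bm T^*$.
\end{lemma}

\begin{IEEEproof}
Put $x_k=T_k/r_k$ and $b_k=\dot x_k+x_k$. For almost every $t$,
\[
b_k\ge0,\qquad\sum_kb_k\le K\kappa,\qquad\sum_k\frac{b_k}{x_k}\ge\kappa\sum_k\frac1{x_k}.
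\]
Indeed, Lemmas \ref{lem:upper} and \ref{lem:lower} give these inequalities when $\dot{\bm T}=\bm h(\bm T)$. They are linear in the bounded vector $\bm b$, with coefficients continuous in $\bm x$, so they survive convex combinations and limits. The first two give $-x_k\le\dot x_k\le K\kappa-x_k$. Thus on bounded time intervals the solution stays in a compact subset of the positive orthant, and it extends to all $t\ge0$. Moreover,
\[
\frac{d}{dt}A(\bm x)\le\kappa-A(\bm x),\qquad
\frac{d}{dt}G(\bm x)=\frac{G(\bm x)}K\sum_k\frac{b_k}{x_k}-G(\bm x)\ge\kappa-G(\bm x),
\]
where the last step uses AM--GM for the reciprocals. Hence $\limsup_tA(\bm x)\le\kappa\le\liminf_tG(\bm x)$. The comparison step in the proof of Theorem \ref{th:conv} gives $\bm x(t)\to(\kappa,\dots,\kappa)$.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{kushner}
H.~J. Kushner and P.~A. Whiting, ``Convergence of proportional-fair sharing algorithms under general conditions,'' \emph{IEEE Trans. Wireless Commun.}, vol.~3, pp.~1250--1259, 2004.

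\bibitem{stolyar}
A.~L. Stolyar, ``On the asymptotic optimality of the gradient scheduling algorithm for multiuser throughput allocation,'' \emph{Oper. Res.}, vol.~53, pp.~12--25, 2005.

\bibitem{chaporkar}
P.~Chaporkar and A.~Proutiere, ``Optimal joint probing and transmission strategy for maximizing throughput in wireless systems,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~26, pp.~1546--1556, 2008.

\bibitem{zfg}
H.~Zhou, P.~Fan, and D.~Guo, ``Joint channel probing and proportional fair scheduling in wireless networks,'' arXiv:1009.2602, 2010.

\bibitem{ferguson}
T.~S. Ferguson, \emph{Optimal Stopping and Applications}. Electronic text, University of California, Los Angeles, 2006.

\bibitem{borkar}
V.~S. Borkar, \emph{Stochastic Approximation: A Dynamical Systems Viewpoint}. Cambridge University Press, 2008.

\bibitem{neely}
M.~J. Neely, ``Optimal convergence and adaptation for utility optimal opportunistic scheduling,'' arXiv:1710.01342, 2017.

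\bibitem{pace}
Z.~Yang, L.~Liao, Y.~Gao, and C.~Kroer, ``Online fair allocation with best-of-many-worlds guarantees,'' arXiv:2408.02403, 2024.

\bibitem{ykk}
Z.~Yang, R.~Kumar, and C.~Kroer, ``Online generalized-mean welfare maximization: Achieving near-optimal regret from samples,'' arXiv:2602.10469, 2026.

\bibitem{huang}
Z.~Huang, C.~S. Lee, X.~Shu, and Z.~Wang, ``The long arm of Nashian allocation in online $p$-mean welfare maximization,'' arXiv:2504.13430, 2025.

\bibitem{blackwell}
D.~Blackwell, ``An analog of the minimax theorem for vector payoffs,'' \emph{Pacific J. Math.}, vol.~6, pp.~1--8, 1956.

\bibitem{hart}
S.~Hart and A.~Mas-Colell, ``A general class of adaptive strategies,'' \emph{J. Econ. Theory}, vol.~98, pp.~26--54, 2001.

\bibitem{hall}
P.~Hall and C.~C. Heyde, \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.

\bibitem{filippov}
A.~F. Filippov, \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.

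\end{thebibliography}

\end{document}
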